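# The ergodic theorem for proximal methods characterizes quadric kernels in dimension at least seven

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the classical proximal point method is applied to a solvable maximal monotone problem, the weighted averages of the iterates converge as soon as the regularization coefficients are not summable. We ask for which Bregman distances this ergodic theorem remains true. For a $C^\infty$ kernel with positive definite Hessian in dimension $n\ge 7$, we prove that it holds for all proximal sequences contained in compact subsets of the zone if and only if the graph of the kernel lies on a quadric. Sufficiency holds in every dimension, and covers the kernel $-\sqrt{1-\|y\|^2}$ of the ball, including solutions on the boundary. For every non-quadric kernel with $n\ge7$, we construct a skew-symmetric affine problem and a starting point for which the averages diverge, in continuous time and also with coefficients $1/k$. The construction applies to the proximal method with regularized logarithmic barrier. It does not apply to coefficients bounded away from zero.

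## 1 Introduction

Let $T:\mathbb R^n\to\mathcal P(\mathbb R^n)$ be maximal monotone, and let $C$ be the closure of an open convex set $\Omega$. A solution of the variational inequality problem $\mathrm{VIP}(T,C)$ is a point $x^*\in C$ for which some $v^*\in T(x^*)$ satisfies $\langle v^*,x-x^*\rangle\ge0$ on $C$. The choice $C=\mathbb R^n_+$ gives the nonlinear complementarity problem $\mathrm{NCP}(T)$.

Interior proximal methods compute points $y^k\in\Omega$ from
$$0\in\lambda_kT(y^k)+\delta'(y^k,y^{k-1}),\tag{1}$$
where $\lambda_k>0$ and $\delta'$ is the gradient, in the first argument, of a distance-like function. The Bregman distance of a convex kernel $h$ gives $\delta'(y,z)=\nabla h(y)-\nabla h(z)$. Along with the *proximal sequence* $\{y^k\}$ one considers the *ergodic sequence*
$$x^k=\frac1{\sigma_k}\sum_{i=1}^k\lambda_iy^i,\qquad\sigma_k=\sum_{i=1}^k\lambda_i.\tag{2}$$

For $h=\frac12\|\cdot\|^2$ on $\mathbb R^n$, the ergodic sequence converges to a solution whenever one exists and $\sigma_k\to\infty$, even if $\{y^k\}$ keeps rotating. This is due to Lions [16] (see also [10], [24]). It is the proximal counterpart of the nonlinear ergodic theorems of Baillon [5] and Baillon and Brézis [6].

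For other distances and merely monotone operators, the ergodic results that we know of place the cluster points of the averages in the solution set, without showing that there is only one (see [14], [12], and Proposition 3.3 of [20] for continuous time). Gárciga Otero and Iusem [12] prove such a result for the regularized logarithmic barrier of Attouch and Teboulle [2], for which
$$\delta'(y,z)_j=\Big(\nu+\frac{\mu}{y_j}\Big)(y_j-z_j),\qquad\mu,\nu>0.\tag{3}$$
In Remark 4.11 of [12] they conjecture, for coefficients bounded away from zero, that the whole ergodic sequence converges.

We study the question behind this conjecture: which distances admit the full ergodic theorem, under its classical hypothesis $\sigma_k\to\infty$? All kernels will be $C^\infty$ with positive definite Hessian. We call a kernel *quadric* if its graph lies on a quadric hypersurface. We prove two results.

a) If $h$ is quadric, the ergodic sequence of the Bregman method converges to a solution whenever $\sigma_k\to\infty$ and $\{(y^k,h(y^k))\}$ is bounded. This holds in every dimension.

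b) If $h$ is not quadric and $n\ge7$, the ergodic sequence diverges for some affine skew-symmetric $T$ with a zero in $\Omega$, some starting point, and $\lambda_k=1/k$. The iterates stay in a compact subset of $\Omega$. The same failure occurs in continuous time, for mirror descent, and for (3).

Thus the ergodic theorem is not confined to Euclidean distances: it holds for the barrier $-\sqrt{1-\|y\|^2}$ of the ball. On the other hand, for $n\ge7$ it fails for *every* boundary coercive kernel of an orthant, a box, a simplex or a semidefinite cone. Since our coefficients tend to zero, (b) does not contradict the conjecture as stated in [12]. It shows that $\sigma_k\to\infty$ is not enough for it.

The earlier negative results are of a different kind. Divergent time averages are known near attracting heteroclinic cycles [13], for dynamics that are not monotone. Bolte and Pauwels [9] construct a particular kernel for which mirror descent diverges. The example in [7] concerns strong convergence of Cesàro means in infinite dimension. Result (b) applies to any prescribed non-quadric kernel, and the boundary plays no role in it. In the positive direction, Orabona [22] proved convergence of the iterates of the optimistic entropic method for smooth saddle-point problems, with a small constant step. That is a regime in which averaging is not needed.

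The proof of (a) adapts the classical Opial-type argument, with a Lorentzian form in place of the inner product. The proof of (b) starts from the Hamiltonian structure of skew-symmetric problems, well known for Lotka–Volterra systems [11] and zero-sum games [4]. By the Maschke–Pick–Berwald theorem [21], the third derivative of a non-quadric kernel has a nonzero traceless part somewhere. We choose $T$ so that this part produces, near a solution, one fixed model system: a periodically forced $1:2$ resonance. We analyze the model by Melnikov's method [18], [23]. Its action variable is not conserved by the true system and could drift, as in [1]. We rule this out by a minimization argument in the spirit of Mather [17] and Bessi [8].

## 2 Preliminaries

**Definition 2.1.** A *kernel* with *zone* $\Omega$ is a $C^\infty$ function $h$ on a nonempty open convex set $\Omega\subset\mathbb R^n$ such that $\nabla^2h$ is positive definite everywhere. It is *boundary coercive* if $\|\nabla h(y)\|\to\infty$ as $y$ tends to any boundary point of $\Omega$. It is *quadric* if $F(y,h(y))=0$ on $\Omega$ for some nonzero polynomial $F$ of degree at most two in $n+1$ variables.

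Besides strictly convex quadratic functions, the quadric kernels include $-\sqrt{1-\|y\|^2}$ on the unit ball, $\sqrt{1+\|y\|^2}$ on $\mathbb R^n$, and $(1+y_1^2+\dots+y_{n-1}^2)/y_n$ on $\{y_n>0\}$.

We write $Y(y)=(1,y,h(y))\in\mathbb R^{n+2}$ and $\mathbf e=(0,0,1)$. In this section, subscripts on functions denote partial derivatives.

**Lemma 2.2.** *If $h$ is quadric, there is a symmetric bilinear form $B$ on $\mathbb R^{n+2}$, of signature $(1,n+1)$, such that for all $y\in\Omega$ and $x\in\mathbb R^n$*
$$B\big(Y(y),\,(1,\,x,\,h(y)+\langle\nabla h(y),x-y\rangle)\big)=0,\qquad B(Y(y),\mathbf e)\ne0.\tag{4}$$
*Moreover, $Y(\Omega)$ lies in one of the two closed convex cones whose union is $\{X:B(X,X)\ge0\}$.*

*Proof.* Define $B$ by $B((1,y,s),(1,y,s))=F(y,s)$, and put $\phi=B(Y,\mathbf e)$. Differentiating $B(Y,Y)=0$ gives
$$B(Y,Y_i)=0,\qquad B(Y_i,Y_j)=-\phi\,h_{ij}.\tag{5}$$
The equality in (4) follows. The vectors $Y,Y_1,\dots,Y_n,\mathbf e$ form a basis, and $Y(\Omega)$ spans $\mathbb R^{n+2}$ because $h$ is not affine. If $\phi\equiv0$, then $B(\cdot,\mathbf e)=0$, and (5) gives $B=0$, which is excluded. So we may assume that $\phi>0$ at some point.

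At that point, $B$ is negative definite on the span of the $Y_i$. The orthogonal complement of this span is a plane containing the null vector $Y$ and a vector not orthogonal to $Y$. Hence the signature is $(1,n+1)$. Nondegeneracy and (5) now show that $\phi$ never vanishes. The last assertion holds because $Y(\Omega)$ is a connected set of nonzero null vectors. □

**Definition 2.3.** A point $y\in\Omega$ is a *quadric point* of $h$ if, for some vector $(\tau_1,\dots,\tau_n)$,
$$h_{ijk}=\tau_ih_{jk}+\tau_jh_{ik}+\tau_kh_{ij}\quad\text{at }y.\tag{6}$$

The next statement is a form of the Maschke–Pick–Berwald theorem (see Chapter II of [21]). We include a short proof.

**Lemma 2.4.** *For $n\ge2$, a kernel is quadric if and only if all points of its zone are quadric points.*

*Proof.* If $h$ is quadric, differentiating (5) gives
$$\phi h_{ijk}+\phi_ih_{jk}+\phi_jh_{ik}+\phi_kh_{ij}=0,\tag{7}$$
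which is (6).

Conversely, contracting (6) with the inverse Hessian gives $(n+2)\tau=\nabla\log\det\nabla^2h$. So (7) holds with $\phi=(\det\nabla^2h)^{-1/(n+2)}$. Differentiate (7) with respect to $y_l$ and antisymmetrize in $k,l$ to get
$$\phi_{il}h_{jk}+\phi_{jl}h_{ik}=\phi_{ik}h_{jl}+\phi_{jk}h_{il}.$$
Contraction in $j,k$ yields $\phi_{il}=\kappa h_{il}$ for some function $\kappa$. Then $\kappa_kh_{il}=\kappa_lh_{ik}$, so $(n-1)\nabla\kappa=0$. Thus $\phi=\kappa h+g$ with $\kappa$ constant and $g$ affine, not both zero. The third derivatives of $\frac\kappa2h^2+gh$ are the left-hand side of (7). Hence this function is a polynomial of degree at most two. □

**Proposition 2.5.** *Let $h$ be a quadric kernel and $n\ge2$.*

i) *If $h$ is separable, then it is a quadratic function.*

ii) *If $h$ is boundary coercive, then the boundary of $\Omega$ is empty or a smooth hypersurface.*

*Proof.* For (i), take $j=k\ne i$ in (6). This gives $\tau=0$.

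For (ii), write $F(y,s)=\kappa s^2+2g(y)s+Q(y)$. By (4), $\kappa h+g\ne0$ on $\Omega$. If $\kappa=0$, then $h=-Q/(2g)$. Coercivity forces $g=0$ on the boundary, so $\Omega$ is $\mathbb R^n$ or a half-space.

If $\kappa\neq0$, then $h=(-g\pm\sqrt D)/\kappa$, where $D=g^2-\kappa Q>0$ on $\Omega$. Coercivity forces $D=0$ on the boundary, so $\Omega$ is a component of $\{D>0\}$. Since $\kappa F=(\kappa s+g)^2-D$ and $B$ is nondegenerate, the homogenization of $D$ is nondegenerate. By Euler's identity, $\nabla D\ne0$ wherever $D=0$. □

We next extract two nonzero coefficients from the failure of (6). Given a symmetric trilinear form $c$, extended complex-linearly, and orthonormal vectors $e_1,\dots,e_4$, put $\zeta_1=(e_1-ie_2)/2$, $\zeta_2=(e_3-ie_4)/2$ and
$$\gamma=c(\zeta_1,\zeta_1,\bar\zeta_2),\qquad\ell(v)=c(v,e_1,e_1)+c(v,e_2,e_2)-c(v,e_3,e_3)-c(v,e_4,e_4).\tag{8}$$

**Lemma 2.6.** *Let $n\ge7$, and assume that $c(u,u,u)$ is not divisible by $\|u\|^2$. Then there are orthonormal $e_1,\dots,e_4$ with $\gamma>0$ which, for every small $\eta>0$, extend to an orthonormal basis with*
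$$\ell(e_5)=8\gamma\eta,\qquad\ell(e_6)=0,\qquad\ell(e_7)>0.\tag{9}$$

*Proof.* Regard $\gamma$ and $\ell(e_5)$ as functions on the connected real analytic manifold of orthonormal $5$-frames. The cubics for which $\gamma$ vanishes identically form an $O(n)$-invariant subspace. It contains the multiples of $\|u\|^2$, and it does not contain $u_1^2u_3$. The cubics modulo multiples of $\|u\|^2$ form an irreducible representation of $O(n)$, namely the spherical harmonics of degree three (see the Introduction of [15]). So this subspace consists exactly of the multiples of $\|u\|^2$. The same argument applies to $\ell(e_5)$, using $u_1^2u_5$.

By analyticity, there is a frame at which both functions are nonzero. A rotation of $e_3,e_4$ makes $\gamma>0$ and does not change $\ell$. Now $\ell$ is a nonzero linear form on $\{e_1,\dots,e_4\}^\perp$, which has dimension at least three. So we can choose a basis of this space satisfying (9). □

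We close the section with the first order averaging theorem (see Chapter 2 of [26]).

**Proposition 2.7.** *Let $f(x,t,\psi,\varepsilon)$ be smooth and $2\pi$-periodic in $\psi$, and let $\bar f(x,t)$ be the mean of $f(x,t,\cdot,0)$. Assume that the solutions of $\dot x=\bar f(x,t)$ starting in a given compact set exist on $[0,t_1]$. Then, as $m\to\infty$, the solutions of $\dot x=f(x,t,mt,1/m)$ converge to them, uniformly in $t\in[0,t_1]$ and in the starting point.*

By adjoining further equations to the system, the same statement gives convergence of the derivatives with respect to the starting point, and of integrals along solutions.

## 3 Proximal-like algorithms

We say that $\delta'$ is *tangent* to a kernel $h$ if it is $C^\infty$ on $\Omega\times\Omega$, it vanishes on the diagonal, and its Jacobian in the first argument at $(y,y)$ is $\nabla^2h(y)$. The Bregman choice is tangent to its own kernel. The map (3) is tangent to
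$$h(y)=\frac\nu2\|y\|^2+\mu\sum_{j=1}^ny_j\log y_j.\tag{10}$$
All methods tangent to $h$ are discretizations of the same flow, whose averages we denote by $x(t)$:
$$0\in\frac d{dt}\nabla h(y(t))+T(y(t)),\qquad x(t)=\frac1t\int_0^ty(s)\,ds.\tag{11}$$
For (10), this is the regularized Lotka–Volterra system of [2], with $T$ in place of a gradient.

An operator is called *skew affine* if $T(y)=A(y-x^*)$ with $A^\top=-A$ and $x^*\in\Omega$. Such an operator is maximal monotone.

**Definition 3.1.** A kernel $h$ has the *ergodic property* if the following holds for every maximal monotone $T$ with a zero in $\Omega$ and all positive coefficients with $\sigma_k\to\infty$. Whenever a sequence satisfies (1) with $\delta'(y,z)=\nabla h(y)-\nabla h(z)$ and lies in a compact subset of $\Omega$, its ergodic sequence converges.

Our main result is the following.

**Theorem 3.2.** *For a kernel $h$ in dimension $n\ge7$, the following statements are equivalent.*

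i) *$h$ has the ergodic property.*

ii) *For every skew affine $T$ and every solution of (11) contained in a compact subset of $\Omega$, the average $x(t)$ converges.*

iii) *$h$ is quadric.*

The proof is completed in Section 5. We first show how to pass from continuous to discrete time.

**Lemma 3.3.** *Let $\delta'$ be tangent to $h$, let $T$ be affine, and let $y(t)$, $t\ge0$, be a solution of (11) contained in a compact subset of $\Omega$. Assume that $0<\lambda_k\le b/k$ for some $b$, and that $\sigma_k\to\infty$. For every small $\beta>0$ there is a sequence $\{y^k\}$, contained in a compact subset of $\Omega$, which satisfies (1) for the operator $\beta T$ and for which*
$$x^k-x(\beta\sigma_k)\to0.$$
*The same is true for the explicit method, in which $T(y^{k-1})$ replaces $T(y^k)$.*

*Proof.* Put $X=-(\nabla^2h)^{-1}T$. Let $z$ be near the trajectory and $\lambda$ small. By the implicit function theorem, the equation $\lambda T(z)+\delta'(z,z^-)=0$ has a solution
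$$z^-=P_\lambda(z)=z-\lambda X(z)+O(\lambda^2),$$
uniformly in $z$. The same holds with $T(z^-)$ in place of $T(z)$. Hence there are $M,\rho>0$ such that
$$\|P_\lambda(z)-y(t-\lambda)\|\le(1+M\lambda)\|z-y(t)\|+M\lambda^2$$
whenever $\|z-y(t)\|\le\rho$ and $0<\lambda\le\min\{\rho,t\}$.

Fix $N$, put $y^N=y(\beta\sigma_N)$, and define $y^{k-1}=P_{\beta\lambda_k}(y^k)$ backwards. We have $\sigma_i\le b(1+\log i)$. So if $M\beta b\le1/2$, then
$$\|y^k-y(\beta\sigma_k)\|\le M\beta^2\sum_{i>k}\lambda_i^2e^{M\beta\sigma_i}\le2M\beta^2b^2\sum_{i>k}i^{-3/2}.$$
For small $\beta$ the right-hand side is less than $\rho$ for all $k\geq0$, which justifies the induction.

Letting $N\to\infty$ along a diagonal subsequence gives an infinite sequence with the same bound. Thus $y^k$ differs by $o(1)$ from the mean of $y(\cdot)$ over $[\beta\sigma_{k-1},\beta\sigma_k]$. The conclusion follows because $\sigma_k\to\infty$. □

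## 4 Convergence analysis

For quadric kernels we prove more than the ergodic property. The iterates may approach the boundary, and summable errors are allowed.

**Theorem 4.1.** *Let $h$ be a quadric kernel in any dimension, let $T$ be maximal monotone, and let $\lambda_k>0$ with $\sigma_k\to\infty$. Assume that $y^k\in\Omega$, $v^k\in T(y^k)$ and*
$$\lambda_kv^k+\nabla h(y^k)-\nabla h(y^{k-1})=e^k,\qquad\sum_k\|e^k\|<\infty.$$
*If $\{(y^k,h(y^k))\}$ is bounded, then $\{x^k\}$ converges to a solution of $\mathrm{VIP}(T,C)$. Likewise, $x(t)$ converges to a solution for every locally absolutely continuous solution of (11) along which $(y,h(y))$ is bounded.*

*Proof.* Consider the affine functions $a_k(x)=h(y^k)+\langle\nabla h(y^k),x-y^k\rangle$. They satisfy $a_k\le h$ on $\Omega$. Since $a_k(y^k)\ge a_{k-1}(y^k)$,
$$a_k(x)-a_{k-1}(x)\ge\langle\lambda_kv^k-e^k,\,y^k-x\rangle\qquad(x\in\mathbb R^n).\tag{12}$$

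We first show that the cluster points are solutions. Let $z\in C$ and $w\in T(z)$. For $0<t<1$, put $z_t=(1-t)z+ty^1\in\Omega$. Sum (12) at $x=z_t$ and use monotonicity to obtain
$$\sigma_k\big[(1-t)\langle w,x^k-z\rangle+t\langle v^1,x^k-y^1\rangle\big]\le h(z_t)-a_0(z_t)+\sum_i\|e^i\|\,\|y^i-z_t\|.$$
Divide by $\sigma_k$, pass to a cluster point $\bar x$ of $\{x^k\}$, and let $t\to0$. We get
$$\langle w,z-\bar x\rangle\ge0\qquad(z\in C,\ w\in T(z)).\tag{13}$$
The domain of $T$ meets the interior of $C$, so the sum of $T$ and the normal cone operator of $C$ is maximal monotone [25]. By (13), $\bar x$ is a zero of this sum, that is, a solution.

We now prove that the cluster point is unique. Put $Y^k=Y(y^k)$, and let $\mathcal Y$ be the set of cluster points of $\sigma_k^{-1}\sum_{i\le k}\lambda_iY^i$. Every cluster point $\bar x$ of $\{x^k\}$ comes from some $(1,\bar x,s)\in\mathcal Y$. Averaging the inequalities $a_k(y^i)\le h(y^i)$ over $i$ gives $a_k(\bar x)\le s$ for all $k$. By (12), and by (13) with $(z,w)=(y^k,v^k)$, the sequence $\{a_k(\bar x)\}$ is nondecreasing up to summable errors. So it has a finite limit $a(\bar x)$.

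By (4), $B(Y^k,(1,\bar x,a_k(\bar x)))=0$. Since $\{Y^k\}$ is bounded, $B(Y^k,(1,\bar x,a(\bar x)))\to0$. Averaging gives
$$B\big(\bar Y,(1,\bar x,a(\bar x))\big)=0\qquad\text{for every }\bar Y\in\mathcal Y.\tag{14}$$

Suppose that $\bar Y=(1,\bar x,s)$ and $\bar Y'=(1,\bar x',s')$ belong to $\mathcal Y$ and that $\bar x\ne\bar x'$. Consider the planes
$$V=\operatorname{span}\{\bar Y,\bar Y'\},\qquad W=\operatorname{span}\{(1,\bar x,a(\bar x)),\,(1,\bar x',a(\bar x'))\}.$$
Both lie in the three-dimensional space $V+\mathbb R\mathbf e$, so $V\cap W\ne\{0\}$. By (14) they are $B$-orthogonal. Hence $B$ is degenerate on $V$.

However, $\bar Y$ and $\bar Y'$ are linearly independent vectors of the closed convex cone of Lemma 2.2. Their sum $X$ therefore satisfies $B(X,X)>0$, and $B$ is negative definite on the orthogonal complement of $X$. So $B$ is nondegenerate on $V$, a contradiction.

For the flow, define $a_t$ in the same way, and put $v(t)=-\frac d{dt}\nabla h(y(t))$. Then $\frac d{dt}a_t(x)=\langle v(t),y(t)-x\rangle$ almost everywhere. This identity replaces (12), and the argument is unchanged, with integrals in place of sums. □

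**Corollary 4.2.** *Let $C$ be the closed unit ball, let $h(y)=-\sqrt{1-\|y\|^2}$, and let $T$ be a maximal monotone operator whose domain meets the interior of $C$. For every interior starting point and all positive coefficients with $\sigma_k\to\infty$, the Bregman method is well defined, and its ergodic sequence converges to a solution of $\mathrm{VIP}(T,C)$.*

*Proof.* Extend $h$ by $+\infty$ outside $C$. The operator $\lambda_kT+\partial h$ is maximal monotone [25] and strictly monotone. Its domain is a bounded subset of the open ball. So it is onto, and each step has a unique solution. Since $C$ is bounded and $h$ is bounded on $C$, Theorem 4.1 applies. □

## 5 Divergence analysis

We begin with a model system that does not depend on the kernel. For $(a,b)\in\mathbb C^2$, put $I=\frac12(|a|^2+|b|^2)$. On $\{I<2\}$, with $R(I)=\sqrt{4-2I}$, consider
$$\dot a=2i\frac{\partial K}{\partial\bar a},\quad\dot b=4i\frac{\partial K}{\partial\bar b},\qquad K=\tfrac12\operatorname{Re}(a^2\bar b)-\tfrac12|a|^2+\eta R(I)|a|^2\cos t.\tag{15}$$
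This system is Hamiltonian for the symplectic form $d\alpha$, where
$$\alpha=\tfrac12\operatorname{Im}(\bar a\,da)+\tfrac14\operatorname{Im}(\bar b\,db).$$
It conserves $I$. We denote its time-$2\pi$ map by $\Phi$.

On $\{b\ne0\}$ we use covering coordinates $(\theta,I,w)$, with $\theta\in\mathbb R$, defined by
$$a=we^{i\theta},\qquad b=\varrho e^{2i\theta},\qquad\varrho=\sqrt{2I-|w|^2},\qquad w=p+iq.$$
Then $\alpha=p\,dq+I\,d\theta-\frac12d(pq)$, and (15) becomes
$$\dot q=K_p,\quad\dot p=-K_q,\quad\dot\theta=K_I,\qquad K=\tfrac12\varrho\operatorname{Re}w^2-\tfrac12|w|^2+\eta R(I)|w|^2\cos t.\tag{16}$$

Let $\eta=0$, let $I$ be near $1$, and put $\Lambda=\sqrt{2I-1}$. The point $w=0$ is a saddle with eigenvalues $\pm\Lambda$. On the level $K=0$ we have $\operatorname{Re}w^2=|w|^2/\varrho$, and hence
$$\Big(\frac d{dt}|w|^2\Big)^2=(2\varrho\operatorname{Im}w^2)^2=4|w|^4(\Lambda^2-|w|^2).$$
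So the solution with $w(0)=\Lambda$ is homoclinic, with $|w(t)|=\Lambda\operatorname{sech}\Lambda t$. Along it $\dot\theta=|w|^2/(2\varrho^2)$ and $\varrho^2=1+\Lambda^2\tanh^2\Lambda t$. Therefore
$$\int_{\mathbb R}|w|^2dt=2\Lambda,\qquad\int_{\mathbb R}\dot\theta\,dt=\arctan\sqrt{2I-1}.\tag{17}$$
Let $w^*$ be this solution for $I=1$. At $w^*(0)=1$ we have $\dot q=K_p=-\frac12$.

The next lemma produces solutions that start near $w^*(0)$, stay for a long time near the saddle, and return. We call them *excursions*. From now on, a prime marks the value at the end of an excursion.

**Lemma 5.1.** *There is $r\in(0,\frac18)$ such that, for every sufficiently small $\eta>0$, there are an integer $L$ and $r_1\in(0,r)$ with the following properties. For $J\in\{L,4L\}$, $|q|,|q'|\le r$ and $|I-1|\le r_1$, system (16) has a solution on $[0,2\pi J]$, depending smoothly on $(q,q',I)$, with $w(0)=p+iq$ and $w(2\pi J)=p'+iq'$ for some $p,p'$. Moreover:*

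i) *at this solution, the derivative of $\operatorname{Im}w(2\pi J)$ with respect to $\operatorname{Re}w(0)$ is nonzero;*

ii) *the increment $\Delta_J(q,q',I)$ of $\theta$ satisfies $\partial\Delta_J/\partial I>0$;*

iii) *$1<\int_0^{2\pi J}|w|^2dt<3$;*

iv) *if one excursion ends at $p'\pm ir$ and another, possibly with different $J$ and $I$, starts at $p\pm ir$, then $\pm(p'-p)>0$.*

*Proof.* *Step 1: existence, uniformly in $J$.* Write the equation for $w$ as $\dot w=X(w,t,I,\eta)$. Put $\xi=(q,q',I,\eta)$ and $\xi_0=(0,0,1,0)$. Consider
$$\mathcal F(w,\xi)=\big(\dot w-X(w,t,I,\eta),\ \operatorname{Im}w(0)-q,\ \operatorname{Im}w(2\pi J)-q'\big)$$
as a map from $C^1[0,2\pi J]$ to $C^0[0,2\pi J]\times\mathbb R^2$, with supremum norms. The function $\hat w(t)=w^*(t)+w^*(t-2\pi J)$ satisfies $\mathcal F(\hat w,\xi_0)\to0$ as $J\to\infty$. Near $(\hat w,\xi_0)$, the derivatives of $\mathcal F$ of any fixed order are bounded independently of $J$.

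We claim that $\partial_w\mathcal F(\hat w,\xi_0)$ has a uniformly bounded inverse for large $J$. It is Fredholm of index zero, so an a priori bound suffices. If the bound fails, there are functions of supremum norm one, with $J\to\infty$, whose images tend to zero. Follow a point where the norm is attained and pass to a limit. We obtain a nonzero bounded solution $\zeta$ of the variational equation in one of two situations.

- The equation is taken along $w=0$ on $\mathbb R$. This is impossible at a saddle.
- It is taken along $w^*$ on $[0,\infty)$ or $(-\infty,0]$, and $\operatorname{Im}\zeta(0)=0$. The Wronskian of $\zeta$ and $\dot w^*$ is constant and tends to zero, so $\zeta$ is a real multiple of $\dot w^*$. Since $\operatorname{Im}\dot w^*(0)\neq0$, we get $\zeta=0$.

This proves the claim. The implicit function theorem now gives solutions $w_J(\cdot\,;\xi)$ for $\xi$ in a neighborhood of $\xi_0$ that does not depend on $J$. Their first and second derivatives in $\xi$ are bounded uniformly in $t$ and $J$, and
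$$\sup_t|w_J-\hat w|=O(\|\xi-\xi_0\|)+o(1).$$
Invertibility of $\partial_w\mathcal F$ at these solutions gives (i).

*Step 2: the limit $J\to\infty$.* Outside two intervals of fixed length, $w_J$ stays in a small neighborhood of $0$. There $X$ is a small Lipschitz perturbation of a linear saddle with eigenvalues $\pm1$, and $X(0,t,I,\eta)=0$. Variation of constants then gives, with $M$ independent of $J$ and $\xi$,
$$|w_J(t)|\le M\big(e^{-t/2}+e^{-(2\pi J-t)/2}\big).\tag{18}$$

The a priori bound of Step 1 also holds on half-lines, with the same proof. So there is at most one solution $w^s$ on $[0,\infty)$ that is uniformly close to $w^*$ and has $\operatorname{Im}w^s(0)=q$. Similarly, there is at most one such solution $w^u$ on $(-\infty,0]$ with $\operatorname{Im}w^u(0)=q'$. By the Arzelà–Ascoli theorem,
$$w_J(t)\to w^s(t),\qquad w_J(2\pi J+t)\to w^u(t).$$
The convergence includes first derivatives in $\xi$. It is uniform in $\xi$ and locally uniform in $t$.

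The integrands $|w|^2$ and $K_I$ vanish to second order at $w=0$. By (18), their integrals along $w_J$ converge in $C^1$, as functions of $\xi$, to the sums of their integrals along $w^s$ and $w^u$. For $q=q'=\eta=0$, these sums are given by (17). At $I=1$, the first equals $2$ and the second has derivative $\frac12$ in $I$. So (ii) and (iii) hold for all large $J$ when $|q|,|q'|,|I-1|,|\eta|\le r$, provided that $r$ is small.

*Step 3: splitting.* Take $I=1$ and $q=q'$. Along solutions, $dK/dt=-\eta R(1)|w|^2\sin t$. Hence, at time $0$,
$$K(w^u(0))-K(w^s(0))=-\eta R(1)\Big(\int_{-\infty}^0|w^u|^2\sin t\,dt+\int_0^\infty|w^s|^2\sin t\,dt\Big).$$
For $\eta=0$, both $w^u$ and $w^s$ are parts of $w^*(\cdot-t_0)$, where $t_0=2q+o(q)$. So, as $\eta\to0$, the expression in parentheses tends to
$$\int_{\mathbb R}\operatorname{sech}^2(t-t_0)\sin t\,dt=\frac{\pi\sin t_0}{\sinh(\pi/2)}.$$
Fix a small $r$, and then a small $\eta>0$. Since $K_p<0$ near $w^*(0)$, we obtain
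$$\pm\big(\operatorname{Re}w^u(0)-\operatorname{Re}w^s(0)\big)>0\qquad\text{for }q=q'=\pm r.$$
Note that $w^u$ does not depend on $q$, and $w^s$ does not depend on $q'$. The uniform convergence in Step 2 now gives (iv), for $L$ large and $r_1$ small. □

We show next that the two kinds of excursion can be concatenated in any order, even after a symplectic perturbation that destroys the conservation of $I$.

**Proposition 5.2.** *Let $\eta$ and $L$ be as in Lemma 5.1, and let $\epsilon>0$. Let $\Psi$ be a smooth map that preserves $d\alpha$ and is sufficiently $C^1$-close to $\Phi$ on the ball $\{I\le5/4\}$. Then, for every sequence $\{J_k\}\subset\{L,4L\}$, there are points $Z_0,Z_1,\dots$ such that*
$$Z_k=\Psi^{J_k}(Z_{k-1}),\qquad|I(Z_k)-1|\le\epsilon,$$
*and such that the solution of (15) starting from $Z_{k-1}$ at time $0$ satisfies $1\le\int_0^{2\pi J_k}|a|^2dt\le3$.*

*Proof.* *Step 1: generating functions.* Fix $J\in\{L,4L\}$. Near the starting points of the excursions, lift $\Psi^J$ to a map
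$$(\theta,I,q,p)\mapsto(\theta',I',q',p')$$
close to the one given by (16). The lift commutes with $\theta\mapsto\theta+2\pi$. Define the *slip*
$$s=\theta'-\theta-\Delta_J(q,q',1).$$
By Lemma 5.1(i), we can use $q'$ as a coordinate in place of $p$. By Lemma 5.1(ii), we can then use $s$ in place of $I$. Thus, for some $s_0>0$ independent of $\Psi$, the quantities $p,I,p',I'$ are smooth functions of
$$(\theta,q,q',s)\in\mathbb R\times[-r,r]^2\times[-s_0,s_0].$$
They are $2\pi$-periodic in $\theta$. As $\Psi\to\Phi$, they converge uniformly to the corresponding functions for the excursions. In particular, Lemma 5.1(iv) remains valid for them.

The form $(\Psi^J)^*\alpha-\alpha$ is closed on the ball $\{I\le9/8\}$, hence exact. Therefore
$$p'dq'+(I'-1)\,d\theta'-p\,dq-(I-1)\,d\theta=dS_J,\tag{19}$$
where $S_J$ is $2\pi$-periodic in $\theta$ for fixed $(q,q',s)$.

Let $S_J^0$ be the function obtained for $\Psi=\Phi$. It does not depend on $\theta$. Its derivative $\partial S_J^0/\partial s=I-1$ vanishes at $s=0$ and has positive derivative in $s$. So there are $c_1,c_2>0$ such that, for both values of $J$,
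$$c_1s^2\le S_J^0(q,q',s)-S_J^0(q,q',0)\le c_2s^2.\tag{20}$$
By (19), the additive constants can be chosen so that $\beta:=\max_J\sup|S_J-S_J^0|$ tends to zero as $\Psi\to\Phi$.

*Step 2: minimization.* Fix $N$. Consider chains $(\theta_k,q_k)_{0\le k\le N}$ with
$$\theta_0=q_0=q_N=0,\qquad|q_k|\le r,\qquad|s_k|\le s_0,$$
where $s_k=\theta_k-\theta_{k-1}-\Delta_{J_k}(q_{k-1},q_k,1)$. These chains form a compact set. Take one that minimizes
$$\mathcal A=\sum_{k=1}^NS_{J_k}(\theta_{k-1},q_{k-1},q_k,s_k).$$

We first bound its slips, independently of $N$. Fix an integer $M\ge2\pi/s_0$ and an index $k$.

Suppose that $k+M-1\le N$. Let $\bar s\in[0,2\pi)$ be congruent to $s_k+\dots+s_{k+M-1}$ modulo $2\pi$. Replace each of these $M$ slips by $\bar s/M$, keeping the other slips and all the $q_j$. The angles $\theta_j$ with $j\ge k+M-1$ change by a multiple of $2\pi$, so only $M$ terms of $\mathcal A$ change. If instead $k+M-1>N$, replace $s_k,\dots,s_N$ by zero. In both cases, minimality and (20) give
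$$c_1s_k^2\le\frac{4\pi^2c_2}M+2M\beta.\tag{21}$$
Choosing $M$ large and then $\Psi$ close to $\Phi$, we make all the slips as small as we wish. In particular, the constraints $|s_k|\le s_0$ are inactive.

Now use the $\theta_k$ and $q_k$ as independent variables. Denote by $p_k,I_k,p_k',I_k'$ the values attached to the $k$-th link. By (19), for $0<k<N$,
$$\frac{\partial\mathcal A}{\partial q_k}=p_k'-p_{k+1},\qquad\frac{\partial\mathcal A}{\partial\theta_k}=I_k'-I_{k+1}.$$
By Lemma 5.1(iv), the first derivative is positive at $q_k=r$ and negative at $q_k=-r$. So $|q_k|<r$ at the minimizer, and both derivatives vanish. This means that the links join into an orbit of $\Psi$.

By (21), each link starts as close as we wish to the starting point of an excursion with $I=1$. Together with Lemma 5.1(iii), this gives the required bounds along the finite orbit. Let $N\to\infty$ and take a cluster point of the starting points. □

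It remains to find the model system inside the flow (11).

**Theorem 5.3.** *Let $n\ge7$, let $x^*\in\Omega$ be a point that is not a quadric point of the kernel $h$, and let $U\subset\Omega$ be a neighborhood of $x^*$. There are a skew-symmetric matrix $A$ of rank six and a solution of (11) with $T(y)=A(y-x^*)$, contained in a compact subset of $U$, for which $x(t)$ does not converge.*

*Proof.* *Step 1: the operator.* A substitution $y=x^*+P\tilde y$ replaces $A$ by $P^\top AP$, and adding an affine function to $h$ does not change (11). So we may assume that $x^*=0$, $\nabla h(0)=0$ and $\nabla^2h(0)=\mathrm{Id}$. Near $0$, the inverse of $u=\nabla h(y)$ is $y=\nabla H(u)$, where
$$H(u)=\tfrac12\|u\|^2+\tfrac16c(u,u,u)+O(\|u\|^4),\qquad c=-\nabla^3h(0).$$
By assumption, $c(u,u,u)$ is not divisible by $\|u\|^2$. Fix $\eta>0$ small enough for Lemmas 2.6 and 5.1, and take the basis and the integer $L$ that they provide.

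Identify the planes spanned by $(e_1,e_2)$, $(e_3,e_4)$ and $(e_5,e_6)$ with $\mathbb C$, with coordinates $u_1,u_2,u_3$. For a large integer $m$, let $A$ act on these planes as multiplication by
$$-i(m-1),\qquad-2im,\qquad-i,$$
respectively, and let $A$ vanish on their orthogonal complement. The flow is $\dot u=-A\nabla H(u)$. It conserves $H$ and leaves $\mathbb C^3$ invariant. We restrict it to $\mathbb C^3$.

*Step 2: reduction to a periodic system.* Put
$$\varepsilon=\frac1{2\gamma m},\qquad u=\varepsilon\big(\sqrt{1-1/m}\;z_1,\ z_2,\ z_3\big),\qquad G(z)=\varepsilon^{-2}H(u).$$
Then
$$\dot z_1=2im\frac{\partial G}{\partial\bar z_1},\qquad\dot z_2=4im\frac{\partial G}{\partial\bar z_2},\qquad\dot z_3=2i\frac{\partial G}{\partial\bar z_3},$$
$$G=\tfrac12\|z\|^2+\frac1m\Big[-\tfrac12|z_1|^2+\frac{c(z,z,z)}{12\gamma}+O(1/m)\Big].$$
The expression in brackets is smooth in $(z,1/m)$, up to $1/m=0$.

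Write $I=\frac12(|z_1|^2+|z_2|^2)$ and $z_3=\sqrt{2\rho}\,e^{i\varphi}$. We work on the level $G=2$, in the region $I<3/2$. There $\dot\varphi=\partial G/\partial\rho=1+O(1/m)$, and the level is a graph
$$\rho=2-I-\frac1mQ(z_1,z_2,\varphi,1/m).$$
The function $Q$ is smooth and $2\pi$-periodic in $\varphi$, and
$$Q(z_1,z_2,\varphi,0)=-\tfrac12|z_1|^2+\frac{c(z,z,z)}{12\gamma}\qquad\text{with }z_3=R(I)e^{i\varphi}.$$
Taking $\varphi$ as the time variable, implicit differentiation gives
$$\frac{dz_1}{d\varphi}=imz_1+2i\frac{\partial Q}{\partial\bar z_1},\qquad\frac{dz_2}{d\varphi}=2imz_2+4i\frac{\partial Q}{\partial\bar z_2}.$$
This system is Hamiltonian for $d\alpha$. So its time-$2\pi$ map $\Psi_m$ preserves $d\alpha$.

*Step 3: averaging.* Substitute $z_1=e^{im\varphi}a$ and $z_2=e^{2im\varphi}b$. Since $m$ is an integer, this does not change the time-$2\pi$ map. The new Hamiltonian is $Q(e^{im\varphi}a,e^{2im\varphi}b,\varphi,1/m)$.

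By (8), the mean over $\psi$ of $\frac16c(z,z,z)$ at $z=(e^{i\psi}a,e^{2i\psi}b,z_3)$ is
$$\gamma\operatorname{Re}(a^2\bar b)+\tfrac14\ell(z_3)|a|^2+\tfrac12I\big[c(z_3,e_3,e_3)+c(z_3,e_4,e_4)\big]+\tfrac16c(z_3,z_3,z_3).$$
By (9), $\ell(z_3)=8\gamma\eta R(I)\cos\varphi$. So the averaged Hamiltonian is $K+f(I,\varphi)$, where $K$ is as in (15) and $f(I,\varphi+\pi)=-f(I,\varphi)$.

The term $f$ generates rotations $(a,b)\mapsto(e^{i\vartheta}a,e^{2i\vartheta}b)$. These commute with the flow of (15) and preserve $|a|$, and their total angle over a period is zero. Proposition 2.7 therefore shows that $\Psi_m\to\Phi$ in $C^1$ on $\{I\le5/4\}$.

*Step 4: the averages.* On $\mathbb C^3$,
$$\langle y,e_7\rangle=\langle\nabla H(u),e_7\rangle=\varepsilon^2\big[\tfrac12c(e_7,z,z)+O(1/m)\big].$$
The mean of $\frac12c(e_7,z,z)$ over $\psi$ is $\frac14\ell(e_7)|a|^2$ plus a smooth function of $(I,\varphi)$. Let $\chi(I)$ be the mean of that function over $\varphi$.

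Consider a piece of trajectory that starts at a point $Z\in\{I\le5/4\}$ of the section $\varphi=0$ and makes $J\in\{L,4L\}$ turns. Its duration is $2\pi J+O(1/m)$. By Proposition 2.7, the time average of $\varepsilon^{-2}\langle y,e_7\rangle$ over this piece is
$$\chi(I(Z))+\frac{\ell(e_7)}{8\pi J}\int_0^{2\pi J}|a|^2dt+o(1)\qquad(m\to\infty),\tag{22}$$
uniformly in $Z$. Here $a$ is taken along the solution of (15) starting at $Z$.

Put $\omega=\ell(e_7)/(8\pi L)>0$. Choose $\epsilon$ so that $|\chi(I)-\chi(1)|\le\omega/20$ for $|I-1|\le\epsilon$. Then fix $m$ so large that Proposition 5.2 applies to $\Psi_m$, the error in (22) is at most $\omega/20$, and the level $G=2$ corresponds to a compact subset of $U$.

For every sequence $\{J_k\}$ we obtain a trajectory made of consecutive pieces. By (22), the average of $\varepsilon^{-2}\langle y,e_7\rangle-\chi(1)$ over the $k$-th piece is
$$\text{at least }0.9\,\omega\ \text{ if }J_k=L,\qquad\text{at most }0.85\,\omega\ \text{ if }J_k=4L.$$
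Let $\{J_k\}$ consist of alternating runs of $L$ and $4L$, with the $j$-th run at least $j$ times as long as all previous runs together. Then
$$\limsup_{t\to\infty}\langle x(t),e_7\rangle-\liminf_{t\to\infty}\langle x(t),e_7\rangle\ge\frac{\varepsilon^2\omega}{20}>0.\qquad\square$$

**Corollary 5.4.** *Let $n\ge7$, and let $\delta'$ be tangent to a kernel that is not quadric. Let $\lambda_k>0$ satisfy $\lambda_k=O(1/k)$ and $\sigma_k\to\infty$. There are a skew affine $T$ and a sequence satisfying (1), contained in a compact subset of $\Omega$, whose ergodic sequence does not converge. The same is true for the explicit method. This applies in particular to:*

a) *the regularized logarithmic barrier (3), for all $\mu,\nu>0$;*

b) *the Bregman distance of any separable kernel that is not quadratic;*

c) *the Bregman distance of any boundary coercive kernel whose zone has a nonsmooth boundary point.*

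*Proof.* By Lemma 2.4, the kernel has a point that is not a quadric point. Apply Lemma 3.3 to the trajectory given by Theorem 5.3. The operator $\beta T$ is again skew affine. Since $\lambda_k\to0$ and the trajectory is bounded, $\{x(\beta\sigma_k)\}$ has the same cluster points as $x(t)$. So $\{x^k\}$ diverges. Items (a)–(c) follow from (10) and Proposition 2.5. □

In case (a) each step has a unique solution (Theorem 3.1 in [12]). So the sequence is the one that the algorithm of [12] generates from $y^0$ with these coefficients. The problem is a monotone linear complementarity problem with strictly positive solutions.

*Proof of Theorem 3.2.* Statement (iii) implies (i) and (ii) by Theorem 4.1. If (iii) fails, then (ii) fails by Lemma 2.4 and Theorem 5.3, and (i) fails by Corollary 5.4 with $\lambda_k=1/k$. □

**Remark 5.5.** The logarithmic-quadratic distance of [3] has $\delta'(y,z)_j=(\nu+\mu z_j/y_j)(y_j-z_j)$. It is tangent to the quadratic kernel $\frac{\nu+\mu}2\|y\|^2$, so Corollary 5.4 does not apply to it. The factor $z_j$, which is the only difference from (3), thus decides whether the underlying flow has an ergodic theorem.

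**Remark 5.6.** The starting points in Theorem 5.3 are necessarily exceptional. The flow $\dot u=-A\nabla H(u)$ preserves Lebesgue measure and the small sublevel sets of $H$. By Birkhoff's ergodic theorem, $x(t)$ converges for almost every starting point near $x^*$. Theorem 3.2, like the Euclidean ergodic theorem, is a statement about all starting points.

**Remark 5.7.** Some restriction on the dimension is needed in Theorem 3.2. For $n=1$ every kernel has the ergodic property. Indeed, given two distinct cluster points $\bar x,\bar x'$, the proof of Theorem 4.1 shows that $a_k(\bar x)-a_k(\bar x')=h'(y^k)(\bar x-\bar x')$ converges, and then $\{y^k\}$ converges, a contradiction. We do not claim that seven is the least dimension in which the equivalence holds. We have also not determined whether Corollary 5.4 extends, for every non-quadric kernel, to all coefficients that are square summable but not summable.
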